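\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
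\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Strong convergence and sharp rates for a stochastic Tseng method
without uniform monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design a restarted stochastic forward-backward-forward method for finding a
zero of the sum of a maximally monotone operator and a monotone Lipschitz
operator in a Hilbert space. The noise has bounded variance $\sigma^2$ and need
not vanish. Whenever a zero exists, the iterates converge strongly to one,
almost surely and in mean square. Under an error bound with an unknown constant
$\tau$, which allows many solutions, the mean square distance to the limit after
$n$ oracle calls has leading term of order $\tau^2\sigma^2(\ln\tau)/n$. We prove
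that the logarithm cannot be removed, and that the rate is at best $n^{-1/3}$ if
the limit is required to be the solution nearest to the starting point. An
application to saddle point problems is given.
\end{abstract}

\noindent{\bf Mathematics Subject Classifications (2020)}: 47H05, 47J25, 62L20,
90C15.

\section{Introduction}
Let $\HH$ be a separable real Hilbert space, let $A\colon\HH\to2^\HH$ be
maximally monotone, and let $B\colon\HH\to\HH$ be monotone and Lipschitz
continuous. This paper is concerned with the problem
\begin{equation}\label{prob}
\text{find } x\in\HH \text{ such that } 0\in Ax+Bx,
\end{equation}
when the values of $B$ are observed with noise. We write $\PP$ for its set of
solutions.

Composite minimization, variational inequalities and convex-concave games all
have this form \cite{BC}. With exact data they can be solved by Tseng's method
\cite{tseng},
\[
y_n=(\Id+\lambda A)^{-1}(x_n-\lambda Bx_n),\qquad
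x_{n+1}=y_n-\lambda(By_n-Bx_n).
\]
Stochastic versions were studied in \cite{vu,cui,NV}. Our starting point is the
work of Nguyen and Vinh \cite{NV}, in which only the estimate of $By_n$ has to
be unbiased. Their main theorem \cite[Theorem~3.5]{NV} gives almost sure weak
convergence when the squared errors are summable. For errors that do not vanish,
it gives almost sure strong convergence if $A$ or $B$ is uniformly monotone.
They also obtain the mean square rate $\mathcal O(1/n)$ under strong
monotonicity with a known modulus \cite[Theorem~3.8]{NV}. The last two results
thus apply only to problems with exactly one solution.

Several lines of work treat persistent noise without uniform monotonicity.
Tikhonov regularization gives convergence to the solution nearest to a given
point; see \cite{KNS} for stochastic variational inequalities in finite
dimension. For $A=0$ in finite dimension, the double step size method of
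\cite{hsieh} converges almost surely. Under an error bound, its mean square
distance to $\PP$ is $\mathcal O(n^{-1/3})$, and $\mathcal O(1/n)$ for affine
$B$ and suitably tuned steps. Rates under general regularity moduli are derived
in \cite{PP}. Finally, nearly optimal bounds on the residual were proved in
\cite{CL} for equations and in \cite{Ala,JLZ,LK} for constrained or composite
problems. For example, Lee and Kim \cite{LK} bound the expected squared residual
of \eqref{prob} by $\mathcal O(\ln^3 n/n)$, and one logarithm can be saved for
equations with monotone Lipschitz samples \cite{YL}. Under an error bound such
estimates control the distance to $\PP$, but they do not show that the iterates
converge.

We will construct a single method which converges strongly on every solvable
problem \eqref{prob} with persistent noise (Theorem~\ref{t:conv}), and whose
iterates approach their limit at the mean square rate $\mathcal O(1/n)$ under an
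error bound with unknown constant (Theorem~\ref{t:rate}). The leading term of
this rate is optimal up to a numerical factor (Theorem~\ref{t:low}). To our
knowledge, no earlier method has both properties. The usual ways of forcing
strong convergence \cite{halpern,KT,SS} cannot provide them, because they select
the nearest solution, and Theorem~\ref{t:proj} shows that this solution cannot
be estimated at a rate better than $n^{-1/3}$.

Section~2 contains the notation and some facts on resolvents. The algorithm, its
convergence, its rates and the lower bounds are in Section~3. Section~4 treats
saddle point problems.

\section{Preliminaries}
The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$, and $a_+=\max\{a,0\}$. The
class of proper lower semicontinuous convex functions on $\HH$ is
$\Gamma_0(\HH)$. Random variables live on a probability space
$(\Omega,\FF,\Prob)$, and $\Ltwo{X}=(\E\|X\|^2)^{1/2}$. The letter $C$ stands
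for numerical constants, which may change from line to line.

In this section $M$ is a maximally monotone operator with
$\PP=\zer M\neq\varnothing$. The set $\PP$ is closed and convex, and $\gra M$ is
sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$
\cite[Propositions~23.39 and~20.38]{BC}. We put
\[
d(x)=\min_{p\in\PP}\|x-p\|,\qquad J_t=(\Id+tM)^{-1}\quad(t>0).
\]

\begin{definition}
Let $\tau>0$, $\delta\ge0$ and $U\subset\HH$.
\begin{enumerate}
\item $M$ satisfies the \emph{$(\tau,\delta)$-error bound on $U$} if
\[
d(z)\le\delta+\tau\|u\|\quad\text{for all }(z,u)\in\gra M\text{ with }z\in U.
\]
If $\delta=0$ and $U=\HH$, we speak of the \emph{$\tau$-error bound}.
\item $M$ is \emph{metrically subregular} at $p\in\PP$ if, for some $\tau$, it
satisfies the $(\tau,0)$-error bound on an open ball centered at $p$.
\end{enumerate}
\end{definition}

A $\mu$-strongly monotone operator satisfies the $(1/\mu)$-error bound. Error
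bounds also hold for many operators with a continuum of zeros, such as singular
skew matrices.

\begin{lemma}\label{l:res}
Let $x\in\HH$, $p\in\PP$ and $0<s<t$. Then
\begin{equation}\label{fne}
\|J_tx-p\|^2+\|x-J_tx\|^2\le\|x-p\|^2 .
\end{equation}
Moreover, $d(J_tx)\le d(x)$ and $\|x-J_sx\|\le\|x-J_tx\|\le d(x)$.
\end{lemma}
\begin{proof}
Inequality \eqref{fne} is the firm nonexpansiveness of $J_t$, and it implies the
two bounds by $d(x)$. Let $a=x-J_sx$ and $b=x-J_tx$. Monotonicity gives
$\scal{a/s-b/t}{b-a}\ge0$. By the Cauchy--Schwarz inequality,
$(\|b\|-\|a\|)(\|b\|/t-\|a\|/s)\le0$, which excludes $\|b\|<\|a\|$.
\end{proof}

We shall also use the following consequence of the subgradient inequality. If
$\psi\in\Gamma_0(\HH)$ and $v=\prox_\psi y=(\Id+\partial\psi)^{-1}y$, then
\begin{equation}\label{proxineq}
(\forall p\in\HH)\quad\|v-p\|^2\le\|y-p\|^2-2\big(\psi(v)-\psi(p)\big).
\end{equation}

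\section{Main results}
We now present the method and study its convergence. The following hypotheses
are in force throughout.

\begin{assumption}\label{ass}
The numbers $L>0$ and $\sigma>0$ are given.
\begin{enumerate}
\item[(A1)] $A$ is maximally monotone, and $B$ is monotone and $L$-Lipschitz.
\item[(A2)] $\PP=\zer(A+B)\neq\varnothing$.
\item[(A3)] An oracle call at a point $w$ returns an estimate $r$ with
$\E[\|r-Bw\|^2\mid\mathcal A]\le\sigma^2$, where $\mathcal A$ is generated by
all that was observed before the call. When an \emph{unbiased} estimate is
requested, we have in addition $\E[r-Bw\mid\mathcal A]=0$.
\end{enumerate}
\end{assumption}

The operator $M=A+B$ is maximally monotone \cite[Corollary~25.5]{BC}, and we use
the notation of Section~2 for it. Its resolvent is approximated by Tseng's
iteration. For $x\in\HH$, $t\ge1/L$ and an integer $N\ge1$, a \emph{run of
length $N$ at $(x,t)$} starts from $w_0=x$, computes
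\begin{equation}\label{run}
(j=0,\dots,N-1)\quad
\left\lfloor
\begin{array}{l}
\lambda_j=2t/(j+8Lt),\\[1mm]
v_j=\Big(\Id+\dfrac{\lambda_jt}{\lambda_j+t}A\Big)^{-1}
\Big(\dfrac{t(w_j-\lambda_jr_j)+\lambda_jx}{\lambda_j+t}\Big),\\[3mm]
w_{j+1}=v_j-\lambda_j(s_j-r_j),
\end{array}\right.
\end{equation}
and outputs $w_N$. Here $r_j$ is an estimate of $Bw_j$ and $s_j$ is an unbiased
estimate of $Bv_j$.

\begin{algorithm}\label{alg}
\textbf{Step 0:} Choose $x_0\in\HH$ and $t_0\ge1/L$. Put $t_l=2^lt_0$ for
$l\in\NN$, and $i=0$.

\smallskip\noindent
\textbf{Step 1:} (Search.) Let $m=2^i$, let $\kappa_i$ be the largest $l\in\NN$
with $8000\,lLt_l\le m$, and set
\[
b_l=10^6\,t_l\,\sigma\sqrt{l/m}.
\]
To \emph{test} a level $l\in\{1,\dots,\kappa_i\}$, make a run of length
$\lceil m/\sqrt l\,\rceil$ at $(x_i,t_l)$. The level is \emph{high} if the
output is at distance at least $2b_l$ from $x_i$, and \emph{low} otherwise.

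Test the levels $1,2,4,\dots$ that do not exceed $\kappa_i$, stopping at the
first low one. Let $k$ be the last high level ($k=0$ if there is none), and let
$k'$ be the low level ($k'=\kappa_i+1$ if there is none). While $k'>k+1$, test
$\lfloor(k+k')/2\rfloor$; this level replaces $k$ if it is high and $k'$ if it
is low. If $k=0$, put $y_i=x_i$ and go to Step~3.

\smallskip\noindent
\textbf{Step 2:} (Candidate and control.) Make three runs of length $m$ at
$(x_i,t_k)$. Let $Y$ be the first member of the closest pair of outputs, ties
being broken in a fixed order. Then make $2k-1$ \emph{control runs} of length
$\lceil m/k\rceil$ at $(x_i,t_k)$. Stage $i$ is \emph{accepted} if
\begin{enumerate}
\item[(a)] $\|Y-x_i\|\ge b_k$;
\item[(b)] $\|Y-x_i\|\le7b_k$ or $k=\kappa_i$;
\item[(c)] at least $k$ control outputs lie within $\|Y-x_i\|/40$ of $Y$.
\end{enumerate}
Put $y_i=Y$ if the stage is accepted, and $y_i=x_i$ otherwise.

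\smallskip\noindent
\textbf{Step 3:} (Anchoring.) Let $\Delta_i=\|y_i-x_i\|$. Move $y_i$ towards
$x_0$ by the distance $\Delta_i/10$, stopping at $x_0$ if it is reached. That
is,
\begin{equation}\label{pull}
x_{i+1}=\prox_{(\Delta_i/10)\|\cdot-x_0\|}\,y_i .
\end{equation}
Increase $i$ by one and go to Step~1.
\end{algorithm}

\begin{remark}\label{r:alg}
We comment on the cost of the method and on the origin of its parts.
\begin{enumerate}
\item[(1)] If the doubling in Step~1 ends with $k=2^j$, the bisection makes at
most $j$ tests, all above $2^j$. Hence
\begin{equation}\label{tests}
\sum_{l\text{ tested}}l^{-1/2}\le\sum_{j\ge0}2^{-j/2}+\max_{j\ge0}j2^{-j/2}\le5 .
\end{equation}
A stage therefore uses at most $10m+3m+4m$ iterations of \eqref{run}, that is,
at most $34m$ oracle calls. The \emph{output after $n$ calls} is defined as
\begin{equation}\label{out}
X_n=x_i,\quad\text{where $i$ is the largest integer with }34(2^i-1)\le n .
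\end{equation}
This index satisfies $2^i>n/68$. No horizon has to be fixed in advance.
\item[(2)] A run is the method of \cite{NV}, without inertia, applied to a
regularized inclusion. Inexact proximal steps and their analysis under error
bounds go back to \cite{Roc,luque}. Step~1 is a discrepancy principle
\cite{morozov}, with thresholds in the spirit of Lepski \cite{lepski} and a
bisection over exponents as in \cite{CH22}. Comparing several runs is a device
of \cite{NY}.
\item[(3)] Step~3 is a Halpern step \cite{halpern} whose length is a fixed
fraction of the last displacement. It is too short to spoil a contraction, yet
it forces strong convergence when the trajectory has infinite length. Other
adaptive anchoring rules, for exact data, appear in \cite{HXDM,SPR}. The
distinction between summable and nonsummable anchoring weights is also used in
\cite{HXDM}.
\end{enumerate}
\end{remark}

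The first lemma splits the error of a run into a relative part and a noise part.

\begin{lemma}\label{l:run}
Let $\mathcal A$ be the information available at the start of a run, and let
$x,t,N$ be $\mathcal A$-measurable. There is a random variable $\zeta\ge0$,
determined at the end of the run, such that
\begin{equation}\label{runerr}
\|w_N-J_tx\|\le\frac{8Lt}{N}\|x-J_tx\|+\zeta,\qquad
\E[\zeta^2\mid\mathcal A]\le\frac{12t^2\sigma^2}{N}.
\end{equation}
\end{lemma}
\begin{proof}
The point $z=J_tx$ is the zero of the $(1/t)$-strongly monotone operator
$M'=M+(\Id-x)/t$. Let $\tilde w_j=v_j-\lambda_j(Bv_j-r_j)$. The definition of
$v_j$ gives $(w_j-\tilde w_j)/\lambda_j\in M'v_j$. Therefore
\begin{align*}
\|\tilde w_j-z\|^2
&=\|w_j-z\|^2-\|w_j-v_j\|^2+\lambda_j^2\|Bv_j-r_j\|^2
 -2\scal{w_j-\tilde w_j}{v_j-z}\\
&\le\|w_j-z\|^2-(1-2\lambda_j^2L^2)\|w_j-v_j\|^2
 -\frac{2\lambda_j}{t}\|v_j-z\|^2+2\lambda_j^2\|r_j-Bw_j\|^2\\
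&\le(1-\lambda_j/t)\|w_j-z\|^2+2\lambda_j^2\|r_j-Bw_j\|^2 .
\end{align*}
In the last line we used $\lambda_j/t\le\lambda_jL\le1/4$, so that
$1-2\lambda_j^2L^2\ge2\lambda_j/t$. Put $c_j=j+8Lt-1$, $V_j=c_j(w_j-z)$ and
$\tilde V_j=c_{j+1}(\tilde w_j-z)$. Since $c_{j+1}\lambda_j=2t$ and
$c_{j+1}^2(1-\lambda_j/t)\le c_j^2$, we obtain
\[
\|\tilde V_j\|^2\le\|V_j\|^2+8t^2\|r_j-Bw_j\|^2,\qquad
V_{j+1}=\tilde V_j-2t(s_j-Bv_j).
\]
Let $\Pi$ be the projection onto the closed ball with center $0$ and radius
$\|V_0\|$, and let $\varphi(v)=\|v-\Pi v\|^2=(\|v\|-\|V_0\|)_+^2$. As a function
of $\|v\|^2$, $\varphi$ is nondecreasing and $1$-Lipschitz. Hence
\[
\varphi(\tilde V_j)\le\varphi(V_j)+8t^2\|r_j-Bw_j\|^2,\qquad
\varphi(V_{j+1})\le\|\tilde V_j-\Pi\tilde V_j-2t(s_j-Bv_j)\|^2 .
\]
The vector $\tilde V_j$ is determined before the unbiased estimate $s_j$ is
drawn. Thus
$\E[\varphi(V_{j+1})\mid\mathcal A]\le\E[\varphi(V_j)\mid\mathcal A]+12t^2\sigma^2$,
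and $\varphi(V_0)=0$. Finally, $\|V_N\|\le\|V_0\|+\varphi(V_N)^{1/2}$,
$c_0\le8Lt$ and $c_N\ge N$. So \eqref{runerr} holds with
$\zeta=\varphi(V_N)^{1/2}/N$.
\end{proof}

Let $\FF_i$ be the information available before stage $i$. Within this stage,
$k$ denotes the final level of Step~1 and $\rho_l=\|x_i-J_{t_l}x_i\|$. We set
\[
z_i=\begin{cases}J_{t_k}x_i&\text{if stage $i$ is accepted},\\
x_i&\text{otherwise},\end{cases}\qquad
e_i=\|y_i-z_i\|,\qquad\chi_i=e_i\one_{\{e_i>\Delta_i/20\}} .
\]
Then $e_i\le\Delta_i/20+\chi_i$. A stage with $k=0$ counts as not accepted. In a
stage that is not accepted, $x_{i+1}=x_i$ and $\Delta_i=e_i=\chi_i=0$.

\begin{lemma}\label{l:stage}
For every $i\in\NN$ the following hold.
\begin{enumerate}
\item $\E[\chi_i^2\mid\FF_i]^{1/2}\le56\,t_0\sigma2^{-i/2}$.
\item There is $G_i\in\FF_{i+1}$ with $\Prob(G_i^c\mid\FF_i)\le1/400$ such that,
on $G_i$,
\begin{align}
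k<\kappa_i\ &\Longrightarrow\ \rho_{k+1}\le2.1\,b_{k+1},\label{good1}\\
k\ge1\ &\Longrightarrow\ \text{stage $i$ is accepted and }\rho_k\le2\Delta_i.
\label{good2}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Every run at a level $l$ has length $N\ge m/l$, so $8Lt_l/N\le1/1000$.

(i) Condition on the information available just before the control runs. Put
$e=\|Y-J_{t_k}x_i\|$ and $\Delta=\|Y-x_i\|$. We have $\chi_i=0$ unless
$\Delta\ge b_k$ and $e>\Delta/20$, so we assume both. Then
$\rho_k\le\Delta+e\le21e$. A control output within $\Delta/40$ of $Y$ is at
distance at least $e/2$ from $J_{t_k}x_i$, so its noise part satisfies
$\zeta\ge e/2-21e/1000\ge e/4$. By \eqref{runerr}, given the preceding runs,
this has probability at most
\[
\beta=\frac{192\,k\,t_k^2\sigma^2}{me^2}.
\]
Since $e>b_k/20$, we have $\beta\le1/32$. By successive conditioning, (c) holds
with probability at most $\binom{2k-1}{k}\beta^k\le(4\beta)^k$. The conditional
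expectation of $\chi_i^2$ is therefore at most
\[
e^2(4\beta)^k\le4\beta e^2\,8^{1-k}
=6144\,k2^{-k}\frac{t_0^2\sigma^2}{m}\le56^2\,\frac{t_0^2\sigma^2}{m}.
\]

(ii) Call a run at level $l$ \emph{accurate} if $\zeta\le b_l/1000$. Its error
is then at most $(\rho_l+b_l)/1000$. By \eqref{runerr}, a run of length $N$ is
inaccurate with conditional probability at most $\pi m/(lN)$, where
$\pi=1.2\cdot10^{-5}$. Let $G_i$ be the event that all tests are accurate and
that, if $k\ge1$, the three runs of length $m$ and at least $k$ control runs are
accurate. We use \eqref{tests} for the tests and Markov's inequality for the
number of inaccurate control runs. This gives
$\Prob(G_i^c\mid\FF_i)\le5\pi+3\pi+2\pi\le1/400$.

On $G_i$, a high level has $\rho_l\ge1.9b_l$ and a low level has
$\rho_l\le2.1b_l$. If $k<\kappa_i$, then $k+1$ was found low, which proves
\eqref{good1}. Now let $k\ge1$, so that $\rho_k\ge1.9b_k$. The point $Y$ and the
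accurate control outputs lie within $\rho_k/500$ of $J_{t_k}x_i$. Hence
$0.99\rho_k\le\|Y-x_i\|\le1.01\rho_k$, and (a) and (c) hold. If $k<\kappa_i$,
Lemma~\ref{l:res} and $b_{k+1}\le3b_k$ give
\begin{equation}\label{good3}
\rho_k\le\rho_{k+1}\le6.3\,b_k .
\end{equation}
So (b) holds too, and \eqref{good2} follows.
\end{proof}

From now on, $x^\dagger$ is the projection of $x_0$ onto $\PP$, and
$R=\|x_0-x^\dagger\|$.

\begin{theorem}\label{t:conv}
Under Assumption~\ref{ass}, there is a $\PP$-valued random variable $\overline x$
such that the outputs of Algorithm~\ref{alg} satisfy
\[
\|X_n-\overline x\|\to0\ \text{ a.s.}\qquad\text{and}\qquad
\E\|X_n-\overline x\|^2\to0 .
\]
Moreover, $D=\sup_{i\in\NN}\|x_i-x^\dagger\|$ satisfies
\begin{equation}\label{D}
\Ltwo{D}\le4R+2\sigma\sqrt{t_0/L}.
\end{equation}
\end{theorem}
\begin{proof}
Write $a_i=\|x_i-x^\dagger\|$. Note that $\kappa_i\le i$ and
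$\kappa_i\to\infty$.

\emph{Boundedness.} We claim that
\begin{equation}\label{bdd}
a_{i+1}\le\max\{4R,\ a_i+\chi_i\}.
\end{equation}
This is clear if $s=\|x_{i+1}-x_0\|\le3R$. Otherwise
$y_i=x_{i+1}+(\Delta_i/10)u$ with $u=(x_{i+1}-x_0)/s$, and
\[
\scal{u}{x_{i+1}-x^\dagger}\ge s-R\ge(s+R)/2\ge a_{i+1}/2>0 .
\]
Taking the scalar product of $y_i-x^\dagger$ with
$(x_{i+1}-x^\dagger)/a_{i+1}$, we get
$\|y_i-x^\dagger\|\ge a_{i+1}+\Delta_i/20$. On the other hand, \eqref{fne} gives
$\|y_i-x^\dagger\|\le a_i+e_i\le a_i+\Delta_i/20+\chi_i$. This proves
\eqref{bdd}, and so $D\le4R+\sum_i\chi_i$. We have $\chi_i=0$ unless
$\kappa_i\ge1$, that is, unless $2^i\ge16000Lt_0$. By Lemma~\ref{l:stage}(i),
$\sum_i\Ltwo{\chi_i}\le2\sigma\sqrt{t_0/L}$. Hence \eqref{D} holds, and a.s.\
$D<\infty$ and $\chi_i\to0$.

\emph{The relative errors vanish.} We show that, a.s.,
\begin{equation}\label{rel}
(\forall\varepsilon>0)\quad\sum_{i\in\NN}(e_i-\varepsilon\Delta_i)_+<\infty .
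\end{equation}
Let $\zeta_i^*$ be the median of the noise parts of the three runs of length $m$
in stage $i$, with $\zeta_i^*=0$ if $k=0$. If two of three points lie within $a$
of a point $z$, then both members of a closest pair lie within $3a$ of $z$.
Also, $8Lt_k/m\le1/(1000\kappa_i)$. Hence, in an accepted stage,
\begin{equation}\label{rel2}
e_i\le\frac{3(\Delta_i+e_i)}{1000\,\kappa_i}+3\zeta_i^* .
\end{equation}
By \eqref{runerr} and successive conditioning, for $i\ge1$,
\[
\Prob\big(\zeta_i^*>t_k\sigma2^{-i/2}i^{1/3}\big)\le3\,(12\,i^{-2/3})^2 .
\]
By the Borel--Cantelli lemma, a.s.\ $\zeta_i^*\le t_k\sigma2^{-i/2}i^{1/3}$ for
all large $i$. Consider such an accepted stage. If $k\ge i/4$, condition (a)
gives $\zeta_i^*\le i^{-1/6}\Delta_i$. If $k<i/4$, then
$\zeta_i^*\le t_0\sigma2^{-i/4}i^{1/3}$, which is summable. Together with
\eqref{rel2}, this proves \eqref{rel}.

By Lemma~\ref{l:stage}(ii), infinitely many of the events $G_i$ occur a.s. We
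fix a sample point at which all the above almost sure statements hold, and
distinguish two cases.

\emph{Case 1: $\sum_i\Delta_i<\infty$.} Since
$\|x_{i+1}-x_i\|\le1.1\Delta_i$, the sequence $(x_i)$ converges strongly to some
$\overline x$. If $G_i$ occurs and $\kappa_i\ge1$, then \eqref{good1},
\eqref{good2} and Lemma~\ref{l:res} give
\[
\|x_i-J_{t_1}x_i\|\le\max\{Ct_0\sigma2^{-i/2},\,2\Delta_i\}.
\]
Passing to the limit along these indices, we get
$\overline x=J_{t_1}\overline x$, that is, $\overline x\in\PP$.

\emph{Case 2: $\sum_i\Delta_i=\infty$.} We prove that $x_i\to x^\dagger$.
Nothing moves in the stages that are not accepted, so $i$ now ranges over the
accepted stages only. We have $\Delta_i\le a_i+e_i$. By \eqref{rel}, it follows
that $(\Delta_i)$ is bounded and that $e_i\to0$. The vector
$u_i=(x_i-z_i)/t_k$ belongs to $Mz_i$. If $k=\kappa_i$, then
$\|u_i\|\le D/t_{\kappa_i}$. If $k<\kappa_i$, condition (b) gives
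$\|u_i\|\le C\sigma\sqrt{i2^{-i}}+e_i/t_0$. Thus $u_i\to0$, and every weak
cluster point of the bounded sequence $(z_i)$ lies in $\PP$. Consequently,
\begin{equation}\label{liminf}
\liminf\|z_i-x_0\|\ge R .
\end{equation}
Furthermore, a subsequence along which $\|z_i-x_0\|\to R$ converges weakly, and
hence strongly, to $x^\dagger$.

By \eqref{fne} and boundedness,
$\|y_i-x^\dagger\|^2\le a_i^2-\Delta_i^2+\mathcal O(e_i)$. We apply
\eqref{proxineq} to \eqref{pull} and use $\|x_{i+1}-z_i\|\le e_i+\Delta_i/10$.
For some finite $\Gamma>0$, depending on the sample point, we obtain
\[
a_{i+1}^2\le\|y_i-x^\dagger\|^2-\frac{\Delta_i}{5}\big(\|x_{i+1}-x_0\|-R\big)
\le a_i^2-q_i\Delta_i+\Gamma e_i,
\]
where $q_i=(\Delta_i+\|z_i-x_0\|-R)/5$.

Fix $\varepsilon>0$. There is $c>0$ such that $q_i\ge2c$ for all large $i$ with
$a_{i+1}>\varepsilon$. Indeed, otherwise $\limsup q_i\le0$ along a subsequence
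on which $a_{i+1}>\varepsilon$. By \eqref{liminf}, we would have $\Delta_i\to0$
and $\|z_i-x_0\|\to R$ along it. Then $z_i\to x^\dagger$ and $a_{i+1}\to0$, a
contradiction. Therefore, for all large $i$,
\[
a_{i+1}^2\le\max\{\varepsilon^2,\ a_i^2-c\Delta_i+\beta_i\},\qquad
\beta_i=(\Gamma e_i-c\Delta_i)_+ ,
\]
and $\sum_i\beta_i<\infty$ by \eqref{rel}. As $\sum_i\Delta_i=\infty$, we have
$a_j\le\varepsilon$ for infinitely many $j$. After any large such $j$, the
inequality $a_i^2\le\varepsilon^2+\sum_{l\ge j}\beta_l$ holds. So
$\limsup a_i\le\varepsilon$, and we conclude that $x_i\to x^\dagger$.

In both cases the limit belongs to $\PP$. Since $\|x_i-\overline x\|\le2D$, mean
square convergence follows from \eqref{D} by dominated convergence.
\end{proof}

\begin{remark}
We compare Theorem~\ref{t:conv} with \cite[Theorem~3.5]{NV}.
\begin{enumerate}
\item[(1)] The operators are as general as in part (i) of that theorem, and the
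convergence is strong, as in its part (ii). The summability of the errors is
replaced by (A3), which allows one sample per call. The estimates $r_j$ may
still be biased.
\item[(2)] If $L$ and $\sigma$ are unknown, one can use $(i+1)/t_0$ and $i+1$ in
their place at stage $i$. These are valid bounds from some stage on. The
additional factor $i+1$ affects neither the summable series nor the vanishing
sequences in the proof, so almost sure strong convergence persists.
\end{enumerate}
\end{remark}

We turn to rates. For $\tau\ge t_0$, define
\[
\Lambda(\tau)=1+\ln(\tau/t_0),
\]
and write $d_i=d(x_i)$. Under an error bound, each sufficiently late stage is a
contraction up to noise.

\begin{lemma}\label{l:contr}
For every $i\in\NN$,
\begin{equation}\label{move}
\|x_{i+1}-x_i\|\le2d_i+2\chi_i .
\end{equation}
Let $U$ be either $\HH$ or an open ball centered at a point of $\PP$. Suppose
that $M$ satisfies the $(\tau,\delta)$-error bound on $U$, where
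$t_0\le\tau\le t_{\kappa_i}/32$. Then, on $\{x_i\in U\}$,
\begin{equation}\label{contr}
\E[d_{i+1}^2\mid\FF_i]^{1/2}
\le\frac{d_i}4+\delta+C\tau\sigma\sqrt{\Lambda(\tau)2^{-i}} .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:res}, $\|x_i-z_i\|\le d_i$. So
$\Delta_i\le d_i+\Delta_i/20+\chi_i$, and
\begin{equation}\label{xz}
\|x_{i+1}-z_i\|\le\frac{3\Delta_i}{20}+\chi_i
\le\frac3{19}(d_i+\chi_i)+\chi_i\le\frac{d_i}6+2\chi_i .
\end{equation}
This implies \eqref{move}. Now let $x_i\in U$. By \eqref{fne},
$J_{t_l}x_i\in U$, so $d(J_{t_l}x_i)\le\delta+\tau\rho_l/t_l$ for every $l$. On
$G_i$ there are three possibilities.
\begin{itemize}
\item If $k=0$, then $z_i=x_i$, and \eqref{good1} gives
$d(z_i)\le\rho_1+\delta+\tau\rho_1/t_1\le\delta+6.3\,\tau b_1/t_1$.
\item If $k\ge1$ and $t_k<32\tau$, then $k<\kappa_i$ and $k\le C\Lambda(\tau)$.
By \eqref{good2} and \eqref{good3}, $d(z_i)\le\delta+6.3\,\tau b_k/t_k$.
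\item If $t_k\ge32\tau$, then \eqref{good2} and $\rho_k\le d_i$ give
$d(z_i)\le\delta+d_i/32$.
\end{itemize}
Outside $G_i$ we use $d(z_i)\le d_i$. In view of \eqref{xz},
\[
d_{i+1}\le\Big(\frac16+\frac1{32}+\one_{G_i^c}\Big)d_i+\delta
+C\tau\sigma\sqrt{\Lambda(\tau)2^{-i}}+2\chi_i .
\]
Minkowski's inequality and Lemma~\ref{l:stage} now give \eqref{contr}, because
$\frac16+\frac1{32}+\frac1{20}<\frac14$.
\end{proof}

\begin{theorem}\label{t:rate}
Let $\overline x$ be the limit in Theorem~\ref{t:conv}.
\begin{enumerate}
\item If $M$ satisfies the $\tau$-error bound for some $\tau\ge t_0$, then for
all $n\ge1$,
\begin{equation}\label{rate}
\E\|X_n-\overline x\|^2\le C\,\frac{\tau^2\sigma^2\Lambda(\tau)}{n}
+CR^2\Big(\frac{L\tau\Lambda(\tau)}{n}\Big)^4 .
\end{equation}
\item Let $c>0$ and $\nu\in\left]0,1\right[$. If
$d(z)\le c(\|u\|^\nu+\|u\|)$ for all $(z,u)\in\gra M$, then
\begin{equation}\label{holder}
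\E\|X_n-\overline x\|^2\le\frac{Cc^2}{\nu^2}\Big(\frac{\sigma^2\ln n}{n}\Big)^\nu
\end{equation}
for all $n$ above a threshold that depends only on $c,\nu,L,\sigma,t_0$ and an
upper bound for $R$.
\item Suppose that $M$ is metrically subregular at every point of $\PP$. For
each $\varepsilon>0$ there is an event $\Omega_\varepsilon$ of probability at
least $1-\varepsilon$ such that
$\E[\|X_n-\overline x\|^2\one_{\Omega_\varepsilon}]=\mathcal O(1/n)$. Moreover,
$\|X_n-\overline x\|=o(n^{-1/2}\ln n)$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{move} and Lemma~\ref{l:stage}(i), for any event $E$,
\begin{equation}\label{tail}
\Ltwo{(x_i-\overline x)\one_E}
\le2\sum_{j\ge i}\Ltwo{d_j\one_E}+Ct_0\sigma2^{-i/2}.
\end{equation}

(i) Write $\Lambda=\Lambda(\tau)$, and let $i_0$ be the first index with
$t_{\kappa_{i_0}}\ge32\tau$. The level $l=\lceil\log_2(32\tau/t_0)\rceil$
satisfies $l\le C\Lambda$ and $32\tau\le t_l\le64\tau$. Hence
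$2^{i_0}\le CL\tau\Lambda$. For $i\ge i_0$, iterating \eqref{contr} gives
\[
\Ltwo{d_i}\le4^{i_0-i}\Ltwo{D}+C\tau\sigma\sqrt{\Lambda2^{-i}},
\]
while $\Ltwo{d_i}\le\Ltwo{D}$ for $i<i_0$. Observe that
\[
\min\{1,4^{i_0-i}\}\,\sigma\sqrt{t_0/L}\le2^{(i_0-i)/2}\sigma\sqrt{t_0/L}
\le C\tau\sigma\sqrt{\Lambda2^{-i}} .
\]
By \eqref{D}, we therefore have, for all $i$,
\[
\Ltwo{d_i}\le CR\,(L\tau\Lambda2^{-i})^2+C\tau\sigma\sqrt{\Lambda2^{-i}} .
\]
We insert this in \eqref{tail} with $E=\Omega$, and use $2^i>n/68$ in
\eqref{out}.

(ii) Put $\varepsilon_i=\sigma\sqrt{i2^{-i}}$. For $s\ge0$ and $i\ge1$ we have
$s^\nu\le\varepsilon_i^\nu+\varepsilon_i^{\nu-1}s$. So, once
$\varepsilon_i\le1$, the $(\tau_i,\delta_i)$-error bound holds on $\HH$ with
$\tau_i=2c\varepsilon_i^{\nu-1}$ and $\delta_i=c\varepsilon_i^\nu$. The
maximality of $\kappa_i$ gives $t_{\kappa_i}\ge2^i/(16000(i+1)L)$. Hence there
is $i_1\ge4$, depending only on $c,\nu,L,\sigma,t_0$, such that
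$\varepsilon_i\le1$, $t_0\le\tau_i\le t_{\kappa_i}/32$ and
$\Lambda(\tau_i)\le i$ for $i\ge i_1$. For these $i$, \eqref{contr} yields
\[
\Ltwo{d_{i+1}}\le\tfrac14\Ltwo{d_i}+Cc\,\varepsilon_i^\nu .
\]
Since $2^{-1/2}\le\varepsilon_{i+1}/\varepsilon_i\le0.8$, it follows that
$\Ltwo{d_i}\le4^{i_1-i}\Ltwo{D}+Cc\,\varepsilon_i^\nu$ and
$\sum_{j\ge i}\varepsilon_j^\nu\le5\varepsilon_i^\nu/\nu$. The terms of order
$4^{-i}$ and $2^{-i/2}$ in \eqref{tail} are eventually smaller than
$c\varepsilon_i^\nu$. This proves \eqref{holder}.

(iii) As $\HH$ is separable, $\PP$ is covered by countably many open balls $U$,
centered in $\PP$, on each of which a $(\tau,0)$-error bound holds with some
$\tau\ge t_0$. Fix such a ball and an index $j$ with $t_{\kappa_j}\ge32\tau$.
Let $E_i=\{x_j,\dots,x_i\in U\}\in\FF_i$ and $E_{U,j}=\bigcap_{i\ge j}E_i$. By
\eqref{contr},
\[
\Ltwo{d_{i+1}\one_{E_{i+1}}}\le\tfrac14\Ltwo{d_i\one_{E_i}}
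+C\tau\sigma\sqrt{\Lambda(\tau)2^{-i}}\qquad(i\ge j).
\]
So \eqref{tail} gives
$\E[\|x_i-\overline x\|^2\one_{E_{U,j}}]=\mathcal O(2^{-i})$. In particular,
$\sum_{i\ge1}2^ii^{-2}\|x_i-\overline x\|^2<\infty$ a.s.\ on $E_{U,j}$. By
Theorem~\ref{t:conv}, the union of the countably many events $E_{U,j}$ has
probability one. This proves the almost sure rate, and a suitable finite union
serves as $\Omega_\varepsilon$.
\end{proof}

We next show that the logarithms in \eqref{rate} and \eqref{holder} are
necessary. By a \emph{method} we mean any procedure that knows $A$, $x_0$, $L$
and $\sigma$, and whose queries are measurable functions of a random seed and of
the previous answers. Its output $X_n$ is a measurable function of the seed and
of the first $n$ answers. An oracle is \emph{standard} if it answers the $l$-th
query $x$ by $\widehat B(x,\xi_l)$, where the $\xi_l$ are i.i.d.\ and
independent of the seed, $\E\widehat B(x,\xi_l)=Bx$ and
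$\E\|\widehat B(x,\xi_l)-Bx\|^2\le\sigma^2$. Standard oracles satisfy (A3). In
the next two theorems $\HH=\ell_2(\NN)$, with canonical basis $(\ee_j)$ and
coordinates $x^{(j)}$.

\begin{theorem}\label{t:low}
Let $A$ be the normal cone operator of the nonnegative cone of $\HH$, let
$x_0=0$, and let $\tau_0>0$. Consider a method with the following property: for
$B=0$ and every standard oracle, there is a random variable $\overline x$ with
\begin{equation}\label{triv}
\E\|X_l-\overline x\|^2\le\tau_0^2\sigma^2/l\qquad(l\ge1).
\end{equation}
Let $n\in\NN$, $q\in[1,n]$ and $\tau\ge\max\{4^{q+3}\tau_0,1/L\}$, and put
$\gamma=\sigma/\sqrt{2\lceil n/q\rceil}$. Then there are a monotone
$L$-Lipschitz operator $B$ and a standard oracle for which $R=\tau\gamma$,
\begin{equation}\label{eblow}
d(z)\le\tau\min\{\gamma,\|u\|\}\quad\text{for all }(z,u)\in\gra M,
\end{equation}
and
\[
\E\,d(X_n)^2\ge\frac{R^2}{32}\ge\frac{q\,\tau^2\sigma^2}{128\,n}.
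\]
\end{theorem}
\begin{proof}
Put $n_0=\lceil n/q\rceil$ and $w=\tau\gamma$. Note that
$n_0\le\min\{n,2n/q\}$. Let $Z$ be the output after $n_0$ answers that are all
equal to $0$. It depends only on the seed, and $Z^{(j)}\to0$ as $j\to\infty$.
Fix $j$ with $\Prob(Z^{(j)}>w/4)\le1/8$, and define
\[
Bx=-\tau^{-1}\min\{w,(w-x^{(j)})_+\}\,\ee_j .
\]
This operator is monotone, $(1/\tau)$-Lipschitz, and bounded by $\gamma$. The
elements of $Az$ have nonpositive coordinates, so
$u^{(j)}\le-(w-z^{(j)})_+/\tau$ for $(z,u)\in\gra M$. It follows that
$\PP=\{x\ge0: x^{(j)}\ge w\}$, that $R=w$, and that \eqref{eblow} holds.

Let $\pi=1/(2n_0)$, and answer the $l$-th query $x$ by $\xi_lBx$. We consider
two laws for the i.i.d.\ variables $\xi_l$. Under both, $\xi_l=0$ with
probability $1-\pi$. Under $\Prob_1$, $\xi_l=1/\pi$ with probability $\pi$.
Under $\Prob_0$, $\xi_l=\pm1/\pi$ with probability $\pi/2$ each. Since
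$\gamma^2/\pi=\sigma^2$, the first law defines a standard oracle for $B$, and
the second a standard oracle for the zero operator.

We claim that $\Prob_1(X_n^{(j)}\le w/2)\ge1/8$. Suppose not. The first $n_0$
variables $\xi_l$ all vanish with probability at least $1/2$, and then
$X_{n_0}=Z$. So $\Prob_1(X_{n_0}^{(j)}\le w/4)\ge3/8$. The number $S$ of nonzero
variables among $\xi_1,\dots,\xi_n$ has mean at most $q/2$, so
$\Prob_1(S>4q)\le1/8$. Hence the event
\[
E=\{X_{n_0}^{(j)}\le w/4,\ X_n^{(j)}>w/2,\ S\le4q\}
\]
satisfies $\Prob_1(E)\ge1/8$. The $\Prob_0$-probability of a nonnegative
sequence $(\xi_1,\dots,\xi_n)$ is $2^{-S}$ times its $\Prob_1$-probability. Thus
$\Prob_0(E)\ge16^{-q}/8$, and
\[
\E_0\|X_n-X_{n_0}\|^2\ge\frac{w^2\,16^{-q}}{128}
=\frac{\tau^2\sigma^2\,16^{-q}}{256\,n_0}\ge\frac{16\,\tau_0^2\sigma^2}{n_0}.
\]
But \eqref{triv} bounds the left side by $4\tau_0^2\sigma^2/n_0$. This
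contradiction proves the claim. Therefore $\E_1d(X_n)^2\ge w^2/32$, and
$w^2=\tau^2\sigma^2/(2n_0)\ge q\tau^2\sigma^2/(4n)$.
\end{proof}

The limit $\overline x$ of Algorithm~\ref{alg} need not be $x^\dagger$. The last
theorem of this section shows that this freedom is needed for the rate
$\mathcal O(1/n)$, even when $\tau$ is known.

\begin{theorem}\label{t:proj}
Let $A=0$, $x_0=-\ee_0$, $L=1$ and $n\ge\sigma^2$. For every method there are a
monotone $1$-Lipschitz operator $B$, satisfying the $2$-error bound and $R\le2$,
and a standard oracle, such that
\[
\E\|X_n-x^\dagger\|^2\ge\frac1{48}\Big(\frac{\sigma^2}{n}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}
Let $\theta=(\sigma^2/(18n))^{1/6}\le1$ and
$S=\{(h,s)\in\RR^2:h\ge(\theta^2-s)_+\}$. Let $F$ be half the squared distance
to $S$. It is convex, and its gradient $(F_1,F_2)$ is $1$-Lipschitz. The outer
normals of $S$ have the form $-(a,b)$ with $a\ge b\ge0$, and $b=0$ at the points
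with $s>\theta^2$. Also, $s\mapsto(\theta^2-s)_+$ is $1$-Lipschitz. These facts
give
\begin{equation}\label{F}
|F_1(h,s)|\ge\frac{\operatorname{dist}((h,s),S)}{\sqrt2}
\ge\frac12\big((\theta^2-s)_+-h\big)_+,\qquad|F_2(h,0)|\le\theta^2 .
\end{equation}
Let $B_0$ be the gradient of $x\mapsto F(x^{(0)},0)$ and, for $j\ge1$, let $B_j$
be the gradient of $x\mapsto F(x^{(0)},\theta x^{(j)})$. These operators are
monotone and $1$-Lipschitz, and
\[
\zer B_0=\{x: x^{(0)}\ge\theta^2\},\qquad
\zer B_j=\{x: x^{(0)}\ge0,\ x^{(0)}+\theta x^{(j)}\ge\theta^2\}.
\]
By moving along $\ee_0$ and using \eqref{F}, we see that each of them satisfies
the $2$-error bound. The projections of $x_0$ onto these sets are
$\theta^2\ee_0$ and $\theta\ee_j$. Both lie within distance $2$ of $x_0$, and
they are at least $\theta$ apart. By \eqref{F} and the Lipschitz continuity of
$\nabla F$,
\[
\|B_jx-B_0x\|\le\theta^3+2\theta|x^{(j)}|\le3\theta^3
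\quad\text{if }|x^{(j)}|\le\theta^2 .
\]

For $B_0$ we use the exact oracle. Choose $j\ge1$ such that, with probability at
least $1/2$, all of the first $n$ queries made to it satisfy
$|x^{(j)}|\le\theta^2$. For $B_j$, answer the $l$-th query $x$ by $B_jx$ if
$|x^{(j)}|>\theta^2$, and by $B_0x+\xi_l(B_jx-B_0x)$ otherwise. Here $\xi_l=2n$
with probability $1/(2n)$, and $\xi_l=0$ otherwise. This oracle is unbiased, and
its variance is at most $18n\theta^6=\sigma^2$.

Use the same seed in both problems. The event $\xi_1=\dots=\xi_n=0$ has
probability at least $1/2$ and is independent of the seed. So the two outputs
coincide with probability at least $1/4$. When they coincide, the two squared
errors add up to at least $\theta^2/2$. Hence one of the two mean square errors
is at least $\theta^2/16\ge(\sigma^2/n)^{1/3}/48$.
\end{proof}

\begin{remark}
We discuss the sharpness and the scope of these results.
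\begin{enumerate}
\item[(1)] The problem with $B=0$ in Theorem~\ref{t:low} has $R=0$ and satisfies
every error bound. So a method that obeys \eqref{rate} for the single value
$\tau=t_0$ satisfies \eqref{triv} with $\tau_0=Ct_0$. Take
$q=\log_4(\tau/\tau_0)-3$. If $\tau/t_0$ exceeds a numerical constant and
$n\ge q$, the worst error of the method under the $\tau$-error bound is at least
a numerical multiple of $\tau^2\sigma^2\Lambda(\tau)/n$. This error is also at
least $R^2/32$, so the second term of \eqref{rate} cannot account for it when
$n$ is large. For bounded $\tau/t_0$, the order $\tau^2\sigma^2/n$ is that of
estimating a mean $b$, as one sees from $A=0$ and $Bx=x/\tau-b$.
\item[(2)] For large $n$, take $q=\frac{1-\nu}{8}\ln n$ and
$\tau=c\gamma^{\nu-1}$ in Theorem~\ref{t:low}. This choice is admissible,
because $\tau$ has order $(n/\ln n)^{(1-\nu)/2}$ and $4^q\le n^{(1-\nu)/4}$.
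Then \eqref{eblow} gives $d(z)\le c\|u\|^\nu$, and the error is at least
$c^2\gamma^{2\nu}/32$. So the order $(\ln n/n)^\nu$ in \eqref{holder} is optimal
among the methods satisfying \eqref{triv}.
\item[(3)] The change of measure in Theorem~\ref{t:low} follows the constrained
risk arguments of \cite{lepski,BL}. In stochastic convex optimization, Carmon
and Hinder \cite{CH24} found a related logarithmic price for an unknown initial
distance. Juditsky and Nesterov \cite{JN} adapt to unknown uniform convexity at
the cost of a factor $\ln n$ in the number of calls.
\item[(4)] If $M$ is $\mu$-strongly monotone with a known $\mu\le L$, the choice
$t_0=1/\mu$ gives the leading term $C\sigma^2/(\mu^2n)$. This contains the rate
of \cite[Theorem~3.8]{NV}. With $t_0=1/L$, the rate $\mathcal O(1/n)$ needs
neither $\mu$ nor uniqueness. Compared with what the residual bound of \cite{LK}
gives, \eqref{rate} then has $1+\ln(L\tau)$ in place of $\ln^3n$, and it
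measures the distance to the limit.
\item[(5)] The numerical constants are large and have not been optimized. We do
not claim that the second term of \eqref{rate} is optimal. The two lower bounds
are worst-case statements, and their proofs use the infinite dimension of $\HH$.
\end{enumerate}
\end{remark}

For composite minimization, our results read as follows.

\begin{corollary}
Let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with an
$L$-Lipschitz gradient, observed as in \textup{(A3)}. Suppose that $f+h$ has a
minimizer, and apply Algorithm~\ref{alg} to $A=\partial f$ and $B=\nabla h$.
Then $X_n$ converges strongly to a minimizer, a.s.\ and in mean square. If,
moreover, $(f+h)(x)-\min(f+h)\ge\mu\,d(x)^2$ for some $\mu>0$ and all $x$, then
\eqref{rate} holds with $\tau=\max\{t_0,1/\mu\}$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{t:conv}. If $u\in\partial(f+h)(z)$ and $p$ is
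the projection of $z$ onto $\PP$, then
$\mu\,d(z)^2\le\scal{u}{z-p}\le\|u\|\,d(z)$. So Theorem~\ref{t:rate}(i) applies.
\end{proof}

\section{Saddle point problem}
For the following primal-dual model, \cite[Section~4]{NV} estimates the gap at
averaged iterates. We obtain convergence and rates for the iterates themselves.

\begin{problem}\label{p:saddle}
Let $\HH$ and $\GG$ be separable real Hilbert spaces, $f\in\Gamma_0(\HH)$ and
$g\in\Gamma_0(\GG)$, and let $K\colon\HH\to\GG$ be linear and bounded. Let
$h\colon\HH\to\RR$ and $\ell\colon\GG\to\RR$ be convex, with gradients that are
$L_h$- and $L_\ell$-Lipschitz. The pair $(\nabla h,\nabla\ell)$ is observed as
in (A3). With $g^*$ the conjugate of $g$, the problem is to find a saddle point,
assumed to exist, of
\[
(x,v)\mapsto h(x)+f(x)+\scal{Kx}{v}-g^*(v)-\ell(v).
\]
\end{problem}

We apply Algorithm~\ref{alg} in $\HH\times\GG$ to
\[
A(x,v)=\partial f(x)\times\partial g^*(v),\qquad
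B(x,v)=(\nabla h(x)+K^*v,\ \nabla\ell(v)-Kx),
\]
with any positive $L\ge\max\{L_h,L_\ell\}+\|K\|$. The resolvent in \eqref{run}
then splits into proximity operators of $f$ and $g^*$.

\begin{theorem}
In Problem~\ref{p:saddle}, the following hold.
\begin{enumerate}
\item The primal-dual outputs $X_n$ converge strongly, a.s.\ and in mean square,
to a random saddle point $\overline x$.
\item If $\HH$ and $\GG$ have finite dimension and $f,g^*,h,\ell$ are piecewise
linear-quadratic, then $\|X_n-\overline x\|=o(n^{-1/2}\ln n)$ a.s.
\item If, in addition, $\dom f$ and $\dom g^*$ are bounded, then
$\E\|X_n-\overline x\|^2=\mathcal O(1/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The operator $A$ is maximally monotone, $B$ is monotone and $L$-Lipschitz, and
$\zer(A+B)$ is the set of saddle points. Thus (i) follows from
Theorem~\ref{t:conv}.

The graph of the subdifferential of a convex piecewise linear-quadratic function
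is a finite union of polyhedra \cite[Proposition~12.30]{RW}. In case (ii), the
same is therefore true of $\gra M$. By Robinson's theorem
\cite[Proposition~1]{Rob}, applied to $M^{-1}$ at $0$, there are
$\tau,\gamma>0$ such that $d(z)\le\tau\|u\|$ whenever $u\in Mz$ and
$\|u\|\le\gamma$. The same inequality is trivial if $\|u\|>\gamma$ and
$d(z)<\tau\gamma$. So $M$ is metrically subregular at every solution, and
Theorem~\ref{t:rate}(iii) gives (ii).

In case (iii), let $\varrho$ be the diameter of $\dom M$. Then $M$ satisfies the
$\max\{t_0,\tau,\varrho/\gamma\}$-error bound, and Theorem~\ref{t:rate}(i)
applies.
\end{proof}

\begin{remark}
Part (ii) covers solvable linear and convex quadratic programs. Part (iii)
covers zero-sum matrix games whose payoff vectors are observed with noise of
bounded variance. Neither part requires strong convexity, a unique equilibrium,
or knowledge of the error bound constant.
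\end{remark}

\end{document}
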